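\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{postulate}{Postulate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathrm T}
\newcommand{\dd}{\mathrm d}
\newcommand{\tm}{\tau^{\mathrm m}}
\newcommand{\tr}{\tau^{\mathrm r}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\diag}{diag}

\title{Eligibility traces versus prospective errors:\\
an exact law for locally convergent learning\\
in generic networks with a wide encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A synapse that learns in real time must bridge the delay between its activity and the resulting error.
It can remember its input in eligibility traces, or it can receive a prospective error built from temporal derivatives.
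We determine how much of each is needed.
We study tanh networks in which an instantaneous encoder drives a core with $n$ dynamic neurons and $p$ outputs.
The first layer learns by a deterministic rule that is linear in the presynaptic rate and in the error, with $q$ traces per synapse and $k$ error derivatives.
We call the rule convergent if slow learning, linearized at a perfect solution, removes the output error whatever task-irrelevant inputs are present.
For a given analytic task input and almost every network with a sufficiently wide encoder, a convergent rule exists if and only if
\[
q+p\,\lceil (k+\rho)/2\rceil\ \ge\ n .
\]
Here $\rho=0$ for layered cores that mix instantaneous and dynamic neurons, and $\rho=1$ for recurrent cores of leaky integrators.
With error signals of finite gain, these layered networks therefore need all $n$ traces of real-time recurrent learning, even though the rule is not required to compute a gradient.
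\end{abstract}

\section{Introduction}

In a physical network, the consequences of synaptic activity take time to reach the output.
The adjoint method, or backpropagation through time (BPTT), accounts for this by recording the activity and sending errors backwards over the record.
A brain or an analog circuit has to update its synapses while the activity unfolds.

Two strategies are available.
The retrospective one stores the past of the presynaptic signal in eligibility traces.
Real-time recurrent learning (RTRL) \cite{williams} obtains the exact gradient in this way, but every synapse needs one trace for each dynamic neuron that it influences.
RFLO \cite{murray}, e-prop \cite{bellec} and related rules \cite{marschall,zucchet23} keep only a few of these traces.
The prospective strategy extrapolates the error into the future.
Generalized Latent Equilibrium (GLE), introduced by Ellenberger et al.\ \cite{gle}, uses error neurons that respond to the derivative of their input, and needs no traces at all.

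Ellenberger et al.\ show that each error neuron reproduces the phase of the adjoint but not its gain.
They note that convergence is not guaranteed for fast signals, suggest better filters as a remedy, and leave recurrent networks for future work.
Their proposal raises a question that does not depend on any particular circuit: how much synaptic memory can prospection replace, if learning is still to converge?
The cost of exact gradients does not answer this, since a rule may converge without following the gradient.

We give the exact answer for local convergence, for deterministic three-factor rules, and for generic networks in which a wide instantaneous encoder feeds a layered or recurrent core.
Two further derivatives of the error replace one trace per output, and no rule does better.
The lower bound allows nonlocal error pathways that know all weights and the entire course of the task input.
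It depends on the nonlinearity of the network, since linear networks need about $p$ times fewer traces.
The proof therefore works in the time domain, with the time-varying linearization.

Section~\ref{sec:results} introduces the networks, defines the rules through four postulates and states the results.
Section~\ref{sec:discussion} relates them to earlier work and describes their limits.
All proofs are in the Methods.

\section{Results}\label{sec:results}

\subsection{Networks and tasks}

We use the neuron model of \cite{gle}.
A neuron with input current $I$, a weighted sum of rates plus a bias, obeys
\begin{equation}
\tm\dot u=-u+I,\qquad r=\tanh(u+\tr\dot u),\qquad u(0)=0 .
\end{equation}
It is \emph{instantaneous} if $\tr=\tm$, so that $r=\tanh I$, and \emph{dynamic} otherwise.
We call $1-r^2$ its \emph{gate}.

An \emph{encoder} of instantaneous neurons sends $m$ weighted sums of the rates of its last layer to a \emph{core}.
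The core has $n\ge1$ dynamic neurons and $p$ outputs, with $m\ge p+1$.
It is of one of two kinds.
\begin{itemize}
\item A \emph{layered core} ($\rho=0$) has any depth and fully connected successive layers.
The $m$ currents drive a first layer of $m$ instantaneous neurons.
Every further hidden layer has at least $p+1$ instantaneous neurons besides its dynamic ones, and the outputs are instantaneous.
The $\tr$ of the dynamic neurons are either all zero or all free positive parameters.
\item A \emph{recurrent core} ($\rho=1$) consists of $n\ge p$ fully connected leaky integrators ($\tr=0$).
They receive the $m$ currents through a weight matrix, and their rates are read out linearly.
\end{itemize}
The first layer of the encoder has $N\ge2m$ neurons.
The encoder is \emph{shallow} if this is its only layer.
It is \emph{wide} if $N\ge mn$ and there is one further layer, with at least $mN$ neurons.

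Inputs arrive in episodes $[0,T]$.
They are smooth and start from rest, meaning that they vanish with all derivatives at $t=0$.
We fix a \emph{task input} that is nonconstant and real analytic on $(0,T)$.
A teacher network generates the target.
``Almost every network'' refers to Lebesgue measure on the teacher's weights, biases and free time constants, for a fixed architecture and task input.

The first layer also has afferents whose teacher weights are zero, which we call \emph{distractors}.
A \emph{training set} is a finite list of episodes, each with the task input and with its own distractor signals.
The student learns the weights $W_{ij}$ from all afferents $j$ to the first-layer neurons $i$.
Its other parameters are those of the teacher.
We write $r_j$ for the afferent rates and $\epsilon\in\R^p$ for the target minus the output.

\subsection{Real-time learning rules}

A rule \emph{of type $(q,k)$}, for integers $q,k\ge0$, is defined by four postulates.

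\begin{postulate}\label{p1}
A synapse multiplies error signals of its neuron with its present input and with $q$ traces:
\begin{equation}
\dot W_{ij}=\eta\,\bigl(e_i^0\,r_j+e_i\cdot z_{ij}\bigr),\qquad e_i,\ z_{ij}\in\R^q .
\end{equation}
\end{postulate}

\begin{postulate}\label{p2}
The traces are retrospective:
$\dot z_{ij}=F_i(t)z_{ij}+g_i(t)r_j$, with $z_{ij}(0)=0$.
\end{postulate}

\begin{postulate}\label{p3}
The error signals are causal and prospective of order at most $k$.
To first order in $\epsilon$, each of them has the form
\begin{equation}
\sum_{l=0}^k c_l(t)\cdot\epsilon^{(l)}(t)+\int_0^t c(t,s)\cdot\epsilon(s)\,\dd s .
\end{equation}
\end{postulate}

The error pathway may thus have unlimited memory.
If its gain is finite, it has $k=0$.

\begin{postulate}\label{p4}
The coefficients are smooth and may depend on time, on the neuron $i$, on the task input, and on all parameters and neuronal activities.
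At the teacher weights, they are the same in every episode of every training set.
\end{postulate}

So the coefficients do not read the distractors directly, and they are not redrawn at random between episodes.
RTRL has type $(n,0)$.
Rules in the style of RFLO and e-prop have $k=0$ and a small fixed $q$.
GLE has $q=0$, and $k=0$ when all $\tr$ are positive.

For slow learning, we sum the updates over the training set at fixed weights.
To first order, the deviation $\delta W$ from the teacher then obeys
\begin{equation}\label{eq:lin}
\frac{\dd}{\dd s}\,\delta W=-M\,\delta W
\end{equation}
in rescaled training time $s$.
A rule is \emph{convergent} if, for every training set and every initial $\delta W$, the linearized output error tends to zero under \eqref{eq:lin}.
Gradient descent on the squared error has this property.

We distinguish two failures.
A rule \emph{diverges} on a training set if $M$ has an eigenvalue with negative real part.
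It \emph{stalls} if $M\,\delta W=0$ for some $\delta W$ with nonzero linearized output error.
Since $M\,\delta W$ is a linear function of that error, either failure excludes convergence.

\subsection{The trade-off between traces and derivatives}

Throughout, let $h=\lceil(k+\rho)/2\rceil$.

\begin{theorem}\label{thm:main}
For almost every network with a wide encoder and a layered or recurrent core, and for all $q,k\ge0$, a convergent rule of type $(q,k)$ exists if and only if
\begin{equation}\label{eq:law}
q+p\,h\ \ge\ n .
\end{equation}
If \eqref{eq:law} fails, every rule of type $(q,k)$ diverges or stalls on some training set with at most $N$ distractors, whose amplitude can be taken arbitrarily small.
\end{theorem}

At finite gain, these networks need exactly $n$ traces per synapse for a layered core, and exactly $n-p$ for a recurrent one.
In the layered case, giving up the exact gradient does not save a single trace over RTRL.
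Prospection does save traces.
For a layered core with $n=360$ and $p=10$, one derivative lowers the requirement to $350$ traces, and removing all traces takes $71$ derivatives.

Without the wide encoder, we determine the number of traces only up to a factor $m$.

\begin{theorem}\label{thm:shallow}
For almost every network with a shallow encoder and a layered or recurrent core, \eqref{eq:law} is sufficient for a convergent rule of type $(q,k)$ to exist, and $mq+ph\ge n$ is necessary.
\end{theorem}

The lower bound rests on three facts.
First, a convergent rule must compute, up to a constant mixing of neurons, the adjoint for some nonnegative weighting of the error.
Second, this weighting is causal except for a part of finite rank, which the traces have to supply.
Because the gates fluctuate, $q$ traces per synapse supply rank at most $q$ behind a wide encoder, however many synapses there are.
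Third, a nonnegative operator of this kind must ignore some errors if its finite-rank part is too small.

The second fact fails in linear networks.
There, one chain of traces can serve all outputs, and $q+h\ge\lceil n/p\rceil$ generically suffices (Section~\ref{sec:rule}).
An analysis of time-invariant filters therefore cannot yield \eqref{eq:law}.

\subsection{Consequence for GLE}

For GLE we can say which failure occurs.
We use the regime $\gamma=0$ of the large simulations in \cite{gle}, in which errors do not perturb the forward activity.

\begin{theorem}\label{thm:gle}
For almost every network with a shallow or wide encoder and a layered core with positive $\tr$, GLE diverges on some training set with at most $N$ distractors of arbitrarily small amplitude.
\end{theorem}

One dynamic neuron is enough.
By continuity of eigenvalues, the divergence survives small smooth changes of the distractors.

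\section{Discussion}\label{sec:discussion}

\subsection{Connection to related approaches}

\paragraph{Prospective errors.}
Prospective neurons can cancel membrane lags and so synchronize errors with activity \cite{haider,zucchet25}.
GLE \cite{gle} applies them to networks that use their lags for computation.
Its variational extension \cite{brandt} learns backward weights to correct the gain.
Once these weights are frozen, it also satisfies our postulates with $q=0$.
Better filters, as proposed in \cite{gle}, change only the coefficients in Postulate~\ref{p3}, so the bounds apply to them too.

\paragraph{RTRL and its approximations.}
Mass\'e and Ollivier \cite{masse} prove local convergence of RTRL and of unbiased approximations to it.
Methods that draw fresh noise, such as node perturbation \cite{fiete} and UORO \cite{tallec}, lie outside our postulates and pay for their small memory with variance.
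We know of no published result that determines how many traces a deterministic rule needs in order to converge.

\paragraph{Physical adjoints.}
B\"osch et al.\ \cite{bosch} and Dauphin and Pourcel \cite{dauphin} give conditions under which a second run of a physical system produces its exact gradient.
The latter also prove a converse for echo-based estimators.
Our rules have a single run and need not be exact.

\paragraph{Adaptive control.}
The link between convergence and positivity of the error path is classical \cite{ljung,anderson}, and the first steps of our lower bound adapt it.
Our convergent rule is a time-varying version of filtered equation-error identification \cite{young}, with a window as in \cite{shinbrot} and the observability matrices of \cite{silverman}.
Lemma~\ref{lem:blind} is a time-varying counterpart of the counting of poles and zeros of generalized Nevanlinna functions \cite{krein}.
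Lemma~\ref{lem:rado} is a matroid argument familiar from rigidity theory \cite{whiteley}.

\subsection{Neurophysiology}

Eligibility traces and prospective firing are often considered separately as solutions to delayed feedback.
In our setting they contribute additively to one requirement.
The rule that attains the bound uses chains of leaky integrators in the synapse and derivatives in the error pathway.
It is local in time but not in space, because its coefficients involve the weights of the whole core and high derivatives of the gates.
The order $k$ counts only derivatives of the error.
We offer this rule as a proof of sharpness and do not propose it as a cortical circuit.

\subsection{Open questions and future work}

Our results concern linearized slow learning and the worst case over distractors.
They bound neither the bandwidth of the harmful signals nor the speed of divergence.
They do not contradict the performance reported in \cite{gle}, whose networks also lack our encoder.
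Three questions remain open: the exact law for narrow encoders, its quantitative form for signals of limited bandwidth, and the frequency of failure on natural data.

\section{Conclusion}

For generic networks with a wide encoder, a deterministic real-time rule can be locally convergent on all training sets exactly when $q+p\lceil(k+\rho)/2\rceil\ge n$.
Prospective errors can replace all synaptic memory, at the price of about $2n/p$ derivatives.
At finite gain, the memory of RTRL can be reduced by at most $p$ traces per synapse.

\section{Methods}

We write $\partial=\dd/\dd t$ and $\langle f,g\rangle=\int f\cdot g\,\dd t$.
A star denotes the formal adjoint of a differential operator.
A \emph{test function} on an open interval is smooth with compact support in it.

\subsection{Linearization and elimination of hidden states}

A small current $v(t)\in\R^N$ into the first layer changes the teacher's output by $y=Jv$, where
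\begin{equation}
\dot x=Ax+B\hat v,\qquad y=Cx+D\hat v,\qquad \hat v=\Phi v,\qquad x(0)=0 .
\end{equation}
Here $x\in\R^n$, the time-dependent matrices $A,B,C,D$ describe the core, and $\Phi(t)\in\R^{m\times N}$ is the Jacobian of the encoder.
With $G_\ell$ the diagonal matrices of gates, $\Phi=W_2G_1$ for a shallow encoder and $\Phi=W_3G_2W_2G_1$ for a wide one.
A \emph{free response} is an output $Cx$ with $\dot x=Ax$ and arbitrary $x(0)$.

Set $C_0=C$, $D_0=D$, $C_{j+1}=\dot C_j+C_jA$ and $D_{j+1}=\partial\circ D_j+C_jB$.
Then
\begin{equation}\label{eq:jets}
y^{(j)}=C_jx+D_j\hat v .
\end{equation}
The operator $D_j$ vanishes for $j<\rho$.
For $j\ge\rho$ it has order at most $j-\rho$, and the coefficient of $\partial^{j-\rho}$ is the matrix $D_\rho$.

Fix integers $\nu_1,\dots,\nu_p\in\{\lfloor n/p\rfloor,\lceil n/p\rceil\}$ with sum $n$, and put $\mu_a=\nu_a-\rho\ge0$.
Let $O(t)$ be the $n\times n$ matrix with rows $(C_j)_a$ for $j<\nu_a$, and let $\Delta=\det O$.
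Cramer's rule and \eqref{eq:jets} express $\Delta x$ through $\hat v$, its derivatives, and the $y_b^{(j)}$ with $j<\nu_b$.
Substitute this into $\Delta$ times the equation for $y_a^{(\nu_a)}$.
The result is a system of differential equations $Py=\hat Q\hat v$, so that
\begin{equation}\label{eq:PJQ}
PJ=Q,\qquad Q=\hat Q\Phi .
\end{equation}
Row $a$ of $P$ has order at most $\nu_a$, and row $a$ of $Q$ has order at most $\mu_a$.
The coefficients of these orders form matrices $L$ and $LD_\rho\Phi$.
We have $L_{aa}=\Delta$, and an off-diagonal entry $L_{ab}$ vanishes unless $\nu_b>\nu_a$.
Hence $\det L=\Delta^p$.

On an interval where $\Delta\ne0$, the system $Py=0$ expresses each $y_a^{(\nu_a)}$ through the $n$ variables $y_b^{(j)}$, $j<\nu_b$.
Its solutions there are exactly the free responses.

\subsection{Generic networks}

\begin{lemma}\label{lem:generic}
Almost every network has the following properties.
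\begin{enumerate}
\item[(R1)] $\Delta(0)\neq0$.
\item[(R2)] At some $t\in(0,T)$, the matrix $D_\rho$ has rank $p$, and the linear map from $(\zeta_a^{(l)}(t))_{a,\,l\le\mu_a+n}$ to $((\hat Q^*\zeta)^{(l)}(t))_{l\le n}$ is injective.
\item[(R3)] $D_\rho\Phi\,b\not\equiv0$ for every nonzero $b\in\R^N$.
\item[(R4)] $\det(\Phi X)\not\equiv0$ for every constant $N\times m$ matrix $X$ of rank $m$.
\item[(R5)] If the encoder is wide, the $mN$ entries of $\Phi$ are algebraically independent over $\R$ as functions of $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The encoder.}
We first show that its gates are algebraically independent for almost all parameters.
Add the neurons one at a time, layer by layer, and let $\mathbb F$ be the field of meromorphic functions on $(0,T)$ generated over $\R$ by the earlier gates.
The new neuron has current $wf+g$, where $f$ is a nonconstant presynaptic rate and $w$ is its weight.
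Its gate is algebraic over $\mathbb F$ exactly when $e^{2(wf+g)}$ is.
The set of such $w$ is empty or a coset of the rational vector space
\[
\{w\in\R:\ e^{2wf}\text{ is algebraic over }\mathbb F\}.
\]
For rationally independent $w_1,\dots,w_s$, the functions $e^{2w_lf}$ are algebraically independent, because the range of $f$ contains an interval.
Since $\mathbb F$ has finite transcendence degree, this vector space has finite dimension and is countable.
Algebraic independence is a Borel condition, given by countably many Gram determinants, so Fubini's theorem proves the claim.

For a shallow encoder, almost every $W_2$ has all maximal minors nonzero.
By the Cauchy--Binet formula, $\det(W_2G_1X)$ is then a nonzero polynomial in the gates, which gives (R4).
For a wide encoder, the linear map $G_2\mapsto W_3G_2W_2$ on diagonal matrices is onto $\R^{m\times N}$ for almost all weights, since the second layer has at least $mN$ neurons.
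A nonzero polynomial in $\Phi$ is then a nonzero polynomial in the gates.
This gives (R5), and hence (R4).

\emph{The core.}
Properties (R1), (R2) at $t=T/2$, and (R3) say that certain determinants do not vanish.
For (R3) this is the Gram determinant of the columns of $D_\rho\Phi$.
These determinants are real analytic on the connected parameter domain, so it suffices to find one example for each.

Set the core's biases and the encoder's output weights to zero.
All gates of the core then equal one, and neuron $\ell$ acts as the filter $H_\ell(s)=(1+\tr_\ell s)/(1+\tm_\ell s)$.
Give the dynamic neurons distinct $\tm_\ell$, with $\tr_\ell\ne\tm_\ell$.
We wire the core so that
\begin{equation}
y_a=H_a^0\,\hat v_a+\sum_{\ell\in\mathcal G_a}H_\ell\,\hat v_{p+1},
\end{equation}
where the $\mathcal G_a$ are disjoint groups of $\mu_a$ dynamic neurons.
In a layered core, $H_a^0=1$.
There, $p+1$ chains of instantaneous neurons relay the first $p+1$ currents, and each neuron of $\mathcal G_a$ reads chain $p+1$ and writes to chain $a$.
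In a recurrent core, the recurrent weights are zero, and the $H_a^0$ are the filters of the remaining $p$ neurons.

In this example $D_\rho$ has rank $p$, and $O$ is block diagonal with Vandermonde blocks, up to nonzero column factors.
This gives (R1).
Up to a nonzero factor, row $a$ of $\hat Q$ has the entry $\pi_a(s)=\prod_{\ell\in\mathcal G_a}(1+\tm_\ell s)$ in column $a$.
In column $p+1$ it has a polynomial that vanishes at no root of $\pi_a$, and its other entries are zero.

Consider an element of the kernel in (R2).
By the first $p$ components of $\hat Q^*\zeta$, it consists of the derivatives of functions $\zeta_a=\sum_{\ell\in\mathcal G_a}c_\ell e^{t/\tm_\ell}$.
Component $p+1$ then equals $\sum_\ell c_\ell\kappa_\ell e^{t/\tm_\ell}$ with all $\kappa_\ell\ne0$.
It vanishes at one point together with $n$ derivatives, so all $c_\ell=0$.
This gives (R2).

For (R3), take a generic encoder with Jacobian $\bar\Phi$ and multiply its output weights by $\varepsilon$.
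As $\varepsilon\to0$, the matrix $D_\rho\Phi/\varepsilon$ converges uniformly to $E\bar\Phi$, where $E$ is constant of rank $p$.
If $b\ne0$, then $E\bar\Phi b\not\equiv0$.
For a wide encoder this follows from (R5).
For a shallow one it follows from the linear independence of the gates, since $EW_2$ generically has no zero column.
So (R3) holds for small $\varepsilon\ne0$.
\end{proof}

From now on, the network has these properties.

\subsection{A convergent rule}\label{sec:rule}

Assume \eqref{eq:law}, and put $q_a=\max(\nu_a-h,0)$.
Then $q_a\le\mu_a$, and $\sum_aq_a=\max(n-ph,0)\le q$ because the $\nu_a$ differ by at most one.

Let $\cD=1+\partial$, and let $\cI$ be the low-pass filter that inverts it with zero initial value.
With $\chi(t)=\exp(-1/(t(T-t)))$, expand
\[
\chi Q_{ai}=\sum_{l=0}^{\mu_a}\cD^l\circ\beta_{ail}(t).
\]
The functions $\beta_{ail}$ vanish with all derivatives at $0$ and $T$.
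For each output $a$, give synapse $ij$ a chain of $q_a$ traces,
\begin{equation}
z_{ij}^{a,0}=0,\qquad z_{ij}^{a,l+1}=\cI\bigl(z_{ij}^{a,l}+\beta_{ail}\,r_j\bigr)\quad(0\le l<q_a).
\end{equation}
Define $\xi_a=\cI^{q_a+1}(\chi P_a\epsilon)$ and
\begin{equation}\label{eq:rule}
\dot W_{ij}=\eta\sum_{a=1}^p\Bigl[\xi_a\,z_{ij}^{a,q_a}+r_j\sum_{l=q_a}^{\mu_a}\beta_{ail}\,(1-\partial)^{l-q_a}\xi_a\Bigr].
\end{equation}
Expanding $\chi P_a$ in the same way shows that the error signals have the form of Postulate~\ref{p3}.
They involve derivatives of $\epsilon$ of order at most
\[
(\nu_a-q_a-1)+(\mu_a-q_a)\le 2h-\rho-1\le k .
\]
So the rule has type $(q,k)$.

Integration by parts produces no boundary terms.
It shows that the update over an episode is $\eta\sum_a\langle\xi_a,\cI^{q_a}(\chi Q_{ai}r_j)\rangle$.
Put $v=\delta W\,r$, so that $\epsilon=-Jv$ to first order.
By \eqref{eq:PJQ}, $\cI^{q_a}(\chi Q_av)=-\cD\xi_a$.
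In the Frobenius inner product, therefore,
\begin{equation}\label{eq:form}
\langle\delta W,M\,\delta W\rangle=\sum_{\text{episodes}}\sum_a\Bigl(\int_0^T\xi_a^2\,\dd t+\tfrac12\,\xi_a(T)^2\Bigr)\ \ge\ 0 .
\end{equation}

Suppose that \eqref{eq:form} vanishes.
Then $P\epsilon=0$ on $(0,T)$ in every episode.
The zeros of $\Delta$ in $(0,T)$ are isolated, and between them $\epsilon$ is a free response.
Since $\epsilon$ is smooth and free responses are analytic, it is the same free response throughout.
Inputs start from rest, so all derivatives of $\epsilon$ vanish at $0$.
By (R1), $\epsilon=0$.

Let $\mathcal N$ be the space of $\delta W$ with zero error.
We have shown that $M+M^\TT$ is positive semidefinite with kernel $\mathcal N$.
The map $M$ vanishes on $\mathcal N$, and hence so does $M^\TT$.
Thus $M$ preserves $\mathcal N^\perp$ and has positive definite symmetric part there.
The error decays exponentially.
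This proves sufficiency in Theorems~\ref{thm:main} and~\ref{thm:shallow}.

\paragraph{Linear networks.}
If all gates are constant and (R1) holds, then $J$ commutes with $\cI$.
Take $q=\max(\lceil n/p\rceil-h,0)$, set $\xi_a=\cI(\chi P_a\cI^q\epsilon)$, and use the update $\eta\sum_a\langle\chi\xi_a,Q_{ai}\cI^qr_j\rangle$.
After integration by parts, it needs at most $k$ derivatives and only the traces $\cI r_j,\dots,\cI^qr_j$.
Equation \eqref{eq:form} holds again, and the same argument, applied to $\cI^q\epsilon$, gives convergence.

\subsection{Causal operators and teaching signals}

On an interval with left end $t_0$, we consider smooth functions that vanish near $t_0$.
A \emph{causal operator of order at most $j\in\mathbb Z$} has the form
\[
f\mapsto\sum_{0\le l\le j}c_l(t)f^{(l)}(t)+\int_{t_0}^tc(t,s)f(s)\,\dd s ,
\]
with smooth coefficients and kernel.
For $j<0$ the sum is empty, and we require $c(t,s)=O((t-s)^{-j-1})$.
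Integration $\partial^{-1}$ has order $-1$.
Orders add under composition, as one sees by differentiating under the integral and integrating by parts.
An operator of order zero whose coefficient $c_0$ has full column rank has a causal left inverse of order zero, obtained by solving a Volterra equation of the second kind.
If $c_0$ is square, the inverse is two-sided.

Now take any rule of type $(q,k)$, and let $\Psi_i$ be a fundamental matrix of $F_i$.
By Postulates~\ref{p1} and~\ref{p2}, the update over an episode is $\eta\int(K\epsilon)\,r^\TT\dd t$, with the \emph{teaching signal}
\[
(K\epsilon)_i(t)=e_i^0(t)+\Bigl(\int_t^Te_i(s)^\TT\Psi_i(s)\,\dd s\Bigr)\Psi_i(t)^{-1}g_i(t).
\]
Writing $\int_t^T=\int_0^T-\int_0^t$ gives
\begin{equation}\label{eq:split}
K=K_{\mathrm c}+K_{\mathrm f},\qquad (K_{\mathrm f}\epsilon)_i\in\mathcal T_i,\qquad\dim\mathcal T_i\le q .
\end{equation}
Here $K_{\mathrm c}$ is causal of order at most $k$, and $\mathcal T_i$ is spanned by the components of $\Psi_i^{-1}g_i$.
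By Postulate~\ref{p4}, the same $K$ applies in all episodes, so
\begin{equation}\label{eq:M}
M\,\delta W=\sum_{\text{episodes}}\int_0^T\bigl(KJ\,\delta W r\bigr)\,r^\TT\,\dd t .
\end{equation}

In the training sets below, every episode is paired with a copy whose distractors have the opposite sign.
If $\delta W$ involves only distractor synapses, the updates of all other synapses then cancel, while those of the distractor synapses double.
We may therefore work with the distractor block of \eqref{eq:M} alone.
Scaling the distractors multiplies this block by a positive number, so their amplitude is arbitrary.

A \emph{window} is an open interval with closure in $(0,T)$ such that, on this closure, $\Delta\ne0$, $\Phi$ has rank $m$, and the conditions in (R2) hold.
By analyticity, every open subinterval of $(0,T)$ contains a window.

\begin{lemma}\label{lem:window}
Let $I$ be a window.
\begin{enumerate}
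\item[(i)] There is a differential operator $U$ on $I$ with $QU=1$.
\item[(ii)] As causal operators, $P=\diag(\partial^{\nu_a})P_0$ and $Q^*=Q_0\diag(\partial^{\mu_a})$, where $P_0$ and $Q_0$ have order zero. Moreover, $P_0$ has an inverse and $Q_0$ a left inverse $Q_0^-$, both of order zero.
\item[(iii)] If $v$ is a test function on $I$, then $Jv=P^{-1}Qv$ on $I$. If $Jv$ vanishes on $I$, then $Jv=0$.
\item[(iv)] If a smooth $\lambda:I\to\R^N$ is orthogonal to all test functions $\kappa$ with $\Phi\kappa=0$, and takes values in a fixed subspace of codimension at least $m$, then $\lambda=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A smooth left inverse of the map in (R2) gives a differential operator $\hat U$ with $\hat U^*\hat Q^*=1$.
Take $U=\Phi^\TT(\Phi\Phi^\TT)^{-1}\hat U$.

(ii) The operators $P_0=\diag(\partial^{-\nu_a})P$ and $Q_0=Q^*\diag(\partial^{-\mu_a})$ have order zero.
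Their coefficients $c_0$ are $L$ and, up to signs of columns, $(LD_\rho\Phi)^\TT$.
Both have rank $p$.

(iii) The first claim follows from \eqref{eq:PJQ}.
For the second, choose a time in $I$ after the support of $v$.
There $Ox=0$, so $x=0$ and the output stays zero.

(iv) Orthogonality gives $\lambda=\Phi^\TT\hat\lambda$ pointwise.
Choose a constant $N\times m$ matrix $X$ of rank $m$ with $X^\TT\lambda=0$.
By (R4), $\hat\lambda$ vanishes outside a discrete set.
\end{proof}

\subsection{Nonnegative operators that are almost causal}

\begin{lemma}\label{lem:blind}
Let $Z=Z_{\mathrm c}+Z_{\mathrm f}$ be a linear map from $\R^p$-valued test functions on an interval $I$ to smooth $\R^p$-valued functions on $I$, with $\langle w,Zw\rangle\ge0$ for all $w$.
Let $\sigma_1,\dots,\sigma_p$ be integers.
Suppose that entry $(a,b)$ of $Z_{\mathrm c}$ is causal of order at most $-\sigma_a-\sigma_b$, and that the range of $Z_{\mathrm f}$ has dimension $d<\sum_a\sigma_a$.
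Then there are a subinterval $I'$ and a nonzero test function $w$ on $I'$ with $Zw=0$ on $I'$.
\end{lemma}

\begin{proof}
We shrink $I$ finitely many times without renaming it.

\emph{Removing the finite-rank part.}
Fix a basis $\zeta^1,\dots,\zeta^d$ of the range of $Z_{\mathrm f}$.
For $1\le a\le p$ and $j\ge0$, let $\omega_{aj}(t)\in\R^d$ collect the $j$th derivatives of their $a$th components.
Go through the pairs $(a,j)$ in order of increasing $j-\sigma_a$.
\begin{itemize}
\item If $\omega_{aj}(t)$ is independent of the vectors retained so far at some $t$, shrink $I$ so that this holds everywhere, and retain it.
\item Otherwise it is a combination of the retained vectors with smooth coefficients. Record this relation, set $d_a=j$, and skip all later pairs with this $a$.
\end{itemize}
At most $d$ vectors are retained, so the procedure ends with $\sum_ad_a\le d$.
The relations define a differential operator
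\[
(R\zeta)_a=\zeta_a^{(d_a)}-\sum_b\sum_{j<d_b}c_{abj}(t)\,\zeta_b^{(j)},\qquad RZ_{\mathrm f}=0 .
\]
By existence and uniqueness for linear differential equations, $R$ is onto the smooth functions and has a finite-dimensional kernel.
In particular, $R^*$ is injective on test functions.

Put $\theta_a=d_a-\sigma_a$, so that $\sum_a\theta_a<0$.
By the ordering of the pairs, $R_{ab}$ has order at most $\theta_a+\sigma_b$.
Hence
\[
X=RZR^*=RZ_{\mathrm c}R^*
\]
is causal, $X_{ab}$ has order at most $\theta_a+\theta_b$, and $\langle\phi,X\phi\rangle\ge0$ for all test functions $\phi$.

\emph{Columns with $\theta_b<0$.}
For such $b$, the entry $X_{bb}$ has order at most $-2$.
Its symmetrized kernel is continuous, positive semidefinite and zero on the diagonal.
So the kernel vanishes and $X_{bb}=0$.
Nonnegativity of the form now forces
\[
\langle f,X_{ab}\,g\rangle+\langle g,X_{ba}f\rangle=0
\]
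for all $a$ and all scalar test functions $f,g$.
If $f$ is supported to the right of $g$, the second term vanishes by causality.
So the integral kernel of $X_{ab}$ is zero, and $X_{ab}$ is a differential operator.
If $\theta_a+\theta_b<0$, its order is negative and $X_{ab}=0$.

\emph{Counting equations.}
Relabel so that $\theta_1\le\dots\le\theta_p$.
Since their sum is negative, some $j\le(p+1)/2$ satisfies $\theta_j+\theta_{p+1-j}<0$.
Then $\theta_1,\dots,\theta_j<0$, and the first $j$ columns of $X$ vanish in the first $p+1-j$ rows.
For $\phi=(\phi_1,\dots,\phi_j,0,\dots,0)$, the condition $X\phi=0$ is therefore a system of $j-1$ linear differential equations in $j$ unknowns.

Such a system has a nonzero test function solution in every subinterval.
To see this, pass to a smaller interval on which each operator in the first equation is zero or has a nowhere vanishing leading coefficient.
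If two of them are nonzero, subtract from the one of higher or equal order a right multiple of the other, so as to cancel its leading term.
This is a change of unknowns by a differential operator with a differential inverse.
Repeat, shrinking as needed, until the equation involves at most one unknown.
Set that unknown to zero and proceed to the next equation.
At the end at least one unknown is free, and we take it to be a bump function.

Disjoint subintervals thus give an infinite-dimensional space of test functions with $X\phi=0$.
For these, $ZR^*\phi$ lies in the finite-dimensional kernel of $R$.
So $ZR^*\phi=0$ for some $\phi\ne0$, and $w=R^*\phi$ is the required function.
\end{proof}

\subsection{Counting traces}

We use the Rado--Horn theorem \cite{horn,rado}: a finite family of vectors splits into $m$ linearly independent families if every subfamily has at most $m$ times as many members as the dimension of its span.

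\begin{lemma}\label{lem:rado}
Let $I$ be a window and $S$ an invertible constant matrix.
Let $\mathcal V$ be a vector space of smooth functions $\zeta:I\to\R^p$ such that $(S^{-1}Q^*\zeta)_i\in\mathcal T_i|_I$ for all $i$.
Then $\dim\mathcal V\le mq$.
If the encoder is wide and $q<n$, then $\dim\mathcal V\le q$.
\end{lemma}

\begin{proof}
Let $b_i(t)\in\R^m$ be the columns of $\Phi S^{-\TT}$, so that $(S^{-1}Q^*\zeta)_i=b_i\cdot\hat Q^*\zeta$.
The operator $\hat Q^*$ is injective by (R2).
By (R4), the vectors $b_1,\dots,b_m$ are independent outside a discrete set of times.
So the first $m$ components determine $\zeta$, and $\dim\mathcal V\le mq$.

Now let the encoder be wide, and suppose that $\zeta^0,\dots,\zeta^q\in\mathcal V$ are independent.
Let $\Lambda(t)$ be the $m\times(q+1)$ matrix with columns $\hat Q^*\zeta^l$.
Then $\Lambda\gamma\not\equiv0$ for every constant $\gamma\ne0$.
Since $\dim\mathcal T_i\le q$, each neuron $i$ has a constant nonzero $\gamma_i\in\R^{q+1}$ with
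\begin{equation}\label{eq:rankone}
b_i(t)^\TT\Lambda(t)\,\gamma_i=0\qquad(t\in I).
\end{equation}

Choose a nonzero subspace $\Gamma\subseteq\R^{q+1}$ of least dimension that contains $\gamma_i$ for at least $m\dim\Gamma$ indices $i$.
One exists because $N\ge mn\ge m(q+1)$.
Keep exactly $m\dim\Gamma$ of these indices.
By minimality, their vectors satisfy the Rado--Horn condition, so they split into $m$ bases of $\Gamma$.

The determinant of the corresponding tensors $b_i\otimes\gamma_i$ in $\R^m\otimes\Gamma$ is a polynomial in the $b_i$.
It is not the zero polynomial: take $b_i$ to be the $l$th unit vector for $i$ in the $l$th basis.
By (R5), the entries of the $b_i(t)$ are algebraically independent, so the determinant is a nonzero analytic function of $t$.
Thus the tensors span $\R^m\otimes\Gamma$ on a dense set of times.
By \eqref{eq:rankone} and continuity, $\Lambda(t)$ vanishes on $\Gamma$ for all $t\in I$, a contradiction.
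\end{proof}

\subsection{Proof of the lower bounds}

\begin{proposition}\label{prop}
Suppose that $mq+ph<n$, or that the encoder is wide and $q+ph<n$.
For every rule of type $(q,k)$ and every window $I_0$, one of the following holds.
\begin{enumerate}
\item[(a)] The rule diverges on a training set with $N$ distractors.
\item[(b)] There is a nonzero $b\in\R^N$ with $b^\TT KJv=0$ on $I_0$ for all test functions $v$ on $I_0$.
\item[(c)] There are a subinterval $I$ and a test function $v$ on $I$ such that $Jv\ne0$, while the values of $KJv$ on $I$ span fewer than $m$ dimensions.
\end{enumerate}
In cases (b) and (c), the rule stalls on a training set with at most $N$ distractors.
\end{proposition}

\begin{proof}
\emph{Step 1: positivity.}
Finite sums of the matrices $\int(KJv)\,v^\TT\dd t$, over test functions $v$ on $I_0$, form a convex cone.
Suppose that such a sum, over $v_1,\dots,v_s$, equals $-H$ with $H$ symmetric positive definite.
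Use the distractors $H^{-1/2}v_l$ in episode $l$, and take $\delta W=H^{1/2}$.
Then \eqref{eq:M} gives $-H\,H^{-1/2}=-\delta W$, so (a) holds.

Otherwise a hyperplane separates the cone from the convex set of symmetric negative definite matrices.
A linear functional that is bounded below on a cone is nonnegative on it.
So there is a matrix $S\ne0$ with
\begin{equation}\label{eq:pos}
\langle v,SKJv\rangle\ge0\qquad\text{for all test functions $v$ on }I_0 .
\end{equation}
Adding arbitrary multiples of a test function $\kappa$ to $v$ shows that
\begin{equation}\label{eq:orth}
\langle\kappa,SKJv\rangle=0\qquad\text{whenever }J\kappa=0 .
\end{equation}

\emph{Step 2: singular $S$.}
If $\dim\ker S\ge m$, then \eqref{eq:orth} and Lemma~\ref{lem:window}(iv) give $SKJv=0$ on $I_0$ for all $v$.
A nonzero row of $S$ gives (b).

If $0<\dim\ker S<m$, take $u\ne0$ with $u^\TT S=0$.
By (R3), the differential operator $Qu$ is nonzero on $I_0$.
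So $J(u\phi)\ne0$ for some scalar test function $\phi$.
We have $\langle u\phi,SKJv\rangle=0$ for all $v$.
Adding arbitrary multiples of $u\phi$ to $v$ in \eqref{eq:pos} therefore gives $\langle v,SKJ(u\phi)\rangle=0$ for all $v$.
So $KJ(u\phi)$ takes values in $\ker S$ on $I_0$, and (c) holds.

\emph{Step 3: invertible $S$.}
For a test function $f$, the function $\kappa=f-UQf$ satisfies $Q\kappa=0$.
Hence $J\kappa=0$ by Lemma~\ref{lem:window}(iii).
Equation \eqref{eq:orth} then gives $SKJv=Q^*U^*SKJv$ on $I_0$.
Define $Z=U^*SKJU$, and split it as $Z_{\mathrm c}+Z_{\mathrm f}$ according to \eqref{eq:split}.
Then
\begin{equation}\label{eq:Z}
Q^*Z=SKJU,\qquad\langle w,Zw\rangle\ge0 .
\end{equation}

The operator
\[
Y=Q^*Z_{\mathrm c}-SK_{\mathrm c}JU=SK_{\mathrm f}JU-Q^*Z_{\mathrm f}
\]
is causal and has a finite-dimensional range.
Choose a subinterval $I$ on which the restriction of this range has least dimension.
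An element of the restricted range that vanishes on a subinterval of $I$ must then vanish on all of $I$.
For a test function $w$ on $I$, causality makes $Yw$ vanish near the left end of $I$.
Hence $Y=0$ on $I$, and the first identity in \eqref{eq:Z} holds for the two parts separately.

For the causal part, Lemma~\ref{lem:window} gives $JU=P^{-1}$ on $I$, and therefore
\[
Z_{\mathrm c}=\diag(\partial^{-\mu_a})\,Q_0^-\,SK_{\mathrm c}\,P_0^{-1}\diag(\partial^{-\nu_b}).
\]
With $\sigma_a=\nu_a-h$, its entry $(a,b)$ has order at most
\[
k+\rho-\nu_a-\nu_b\le-\sigma_a-\sigma_b .
\]
For the other part, $S^{-1}Q^*Z_{\mathrm f}=K_{\mathrm f}JU$, so Lemma~\ref{lem:rado} applies to the range of $Z_{\mathrm f}$.
By our hypothesis, its dimension is less than $n-ph=\sum_a\sigma_a$.

Lemma~\ref{lem:blind} now gives a subinterval $I'$ and a test function $w\ne0$ on $I'$ with $Zw=0$ there.
Put $v=Uw$.
Then $PJv=w\ne0$, while $KJv=0$ on $I'$ by \eqref{eq:Z}.
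So (c) holds.

\emph{Step 4: stalling.}
Assume (b).
As in Step 2, each $u\ne0$ has a scalar test function $\phi$ on $I_0$ with $J(u\phi)\ne0$.
Since $\R^N$ has finite dimension, finitely many such functions serve all $u$.
Use them as the episodes of a single distractor.
The block \eqref{eq:M} is then an $N\times N$ matrix with left null vector $b$.
It has a nonzero right null vector, whose output error is nonzero.

Assume (c), and let $\psi_1,\dots,\psi_c$, with $c<m$, be a basis for the span of the components of $KJv$ on $I$.
Consider the map
\[
\kappa\mapsto\Bigl(\int\psi_l\,\kappa\,\dd t\Bigr)_{l\le c}\in(\R^N)^c
\]
on test functions on $I$ with $\Phi\kappa=0$.
If $(u_l)_l$ is orthogonal to its range, then $\sum_l\psi_lu_l$ satisfies the hypotheses of Lemma~\ref{lem:window}(iv), because $N\ge2m$.
This function therefore vanishes, and all $u_l=0$.
So the map is onto.

Choose $\kappa$ with $\int\psi_l\,(v+\kappa)\,\dd t=0$ for all $l$.
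Use $r=v+\kappa$ as distractors, and let $\delta W$ be the identity matrix.
The output error is $-Jv\ne0$, while \eqref{eq:M} gives $\int(KJv)\,r^\TT\dd t=0$.
\end{proof}

Together with Section~\ref{sec:rule}, this proves Theorems~\ref{thm:main} and~\ref{thm:shallow}.

\subsection{Divergence of GLE}

\begin{proof}[Proof of Theorem~\ref{thm:gle}]
GLE sends the error backwards through the gates, the transposed weights and the filters $(1+\tm\partial)(1+\tr\partial)^{-1}$.
Thus $K=\Phi^\TT\hat K$, where $\hat K$ is causal of order zero.
Let $\hat K_0(t)$ be its coefficient $c_0$.

In the example from the proof of Lemma~\ref{lem:generic}, $\hat K_0$ is constant and its first $p$ rows form the identity.
The arguments given there for $D_\rho$ therefore apply to $\hat K_0^\TT$.
For almost every network, $\hat K_0$ has rank $p$ on the closure of some window $I_0$, and $\hat K_0^\TT\Phi b\not\equiv0$ for all $b\ne0$.

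Since $q=h=0$ and $n\ge1$, Proposition~\ref{prop} applies on $I_0$.
Case (b) is impossible, because the coefficient $c_0$ of $b^\TT KJ$ is $(\hat K_0^\TT\Phi b)^\TT D\Phi$, and $D\Phi$ has rank $p$.
In case (c), Lemma~\ref{lem:window}(iv) would give $\hat KJv=0$ on $I$.
Since $\hat K$ has a causal left inverse, $Jv$ would vanish on $I$, and so $Jv=0$ by Lemma~\ref{lem:window}(iii).
This contradicts (c), so case (a) holds.
\end{proof}

\end{document}
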